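\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,semicolon,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\fu}{\overline{f}}
\newcommand{\fl}{\underline{f}}
\newcommand{\ftr}{f^{\mathrm{tr}}}
\newcommand{\wtr}{w^{\mathrm{tr}}}
\newcommand{\fc}{f^{\mathrm{c}}}
\newcommand{\fs}{f^{\star}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Near-optimal kernel regression bounds\\ from finitely many Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
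Worst-case uncertainty bounds certify kernel-based estimates even when the noise is biased or correlated. For energy-bounded noise, the optimal bound is known to be an infimum of Gaussian process (GP) confidence bounds, in which each test point calls for its own noise covariance. We show that one explicit, finite family of GPs serves all test points at once, and we determine how large it must be. For a relative accuracy $\eps$, a family of size $O(\eps^{-1/2}\log(1/\eps))$ suffices for every kernel and every data set. For instance, $85$ GPs always come within $1\%$ of the optimal width. This order is optimal, even among families with arbitrary means and covariances. The construction adds one pseudo-measurement to the data. Without it no universal family size exists, and we find the sharp dependence on the slack in the norm bounds, also for several ellipsoidal noise constraints. The known exact formulas follow in the limit.
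\end{abstract}

\section{Introduction}

Before a kernel-based estimate is used in a safety-critical task, one needs an envelope that is certain to contain the unknown function. Suppose that this function has bounded norm in a reproducing kernel Hilbert space (RKHS) and that the noise lies in a known bounded set. The best possible upper bound $\fu(x)$ is then the largest value at $x$ of any function consistent with the data, and it can be computed by convex programming \citep{scharnhorst}.

For energy-bounded noise, \citet[Theorem~1]{lahr25} proved that
\begin{equation}\label{eq:known}
  \fu(x)=\inf_{\sigma}\ \fu^{\sigma}(x),
\end{equation}
where $\fu^\sigma$ is a closed-form confidence bound of a Gaussian process (GP) with noise parameter $\sigma$. The same dual problem arises in the sequential confidence bounds of \citet{flynn}. \citet{lahr26} extended \eqref{eq:known} to vector-valued functions and to several ellipsoidal noise constraints, and showed that stationary points in $\sigma$ are global minimizers. In these results the best $\sigma$ changes with $x$ and need not be attained, so the envelope is built from a continuum of GPs. They do not say how much is lost with finitely many GPs, or which ones to take.

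\paragraph{Contribution}
We strengthen \eqref{eq:known} to a finite statement that is uniform in $x$, and we prove matching lower bounds.
\begin{itemize}
\item With $m$ explicit, data-independent noise parameters, the loss is at most that of inflating both norm bounds by $1/\cos\frac{\pi}{2m+2}$. This constant is optimal for every $m$ (Theorem~\ref{thm:fixed}).
\item For a relative accuracy $\eps$, the worst-case number of noise parameters is asymptotic to $\log(1/\eta)/(2\arcosh(1+\eps))$ as the slack $\eta$ in the norm bounds vanishes (Theorem~\ref{thm:adapted}).
\item One pseudo-measurement removes the dependence on $\eta$. Our main result is that $\Theta(\eps^{-1/2}\log(1/\eps))$ GPs are sufficient for every problem and necessary for some (Theorem~\ref{thm:main}).
\item With $p\ge2$ noise constraints, the worst-case number of noise parameters is of order $\eps^{-p/2}\eta^{-(p-1)/2}$ (Theorem~\ref{thm:multi}).
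\end{itemize}

\paragraph{Notation}
We write $\|w\|_P^2\doteq w^\top Pw$, and $L^*$ for the adjoint of $L$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ denote positive constants that depend only on $p$. Their values may change between occurrences.

\section{Problem set-up}

Let $\Hk$ be the RKHS of a positive-semidefinite kernel $k$ on a set $\mathcal X$, and let $k_x\doteq k(\cdot,x)$. We observe
\[
  y=L\ftr+\wtr\in\R^N,\qquad Lf\doteq[f(x_1),\dots,f(x_N)]^\top .
\]
The inputs $x_i$ need not be distinct.

\begin{assumption}\label{ass}
There are known constants $\Gamma_0,\dots,\Gamma_p>0$ and known matrices $P_1,\dots,P_p\succeq0$ with $\sum_iP_i\succ0$, such that $\|\ftr\|_{\Hk}<\Gamma_0$ and $\|\wtr\|_{P_i}<\Gamma_i$ for $i=1,\dots,p$.
\end{assumption}

This is the assumption of \citet{lahr26}. Energy-bounded noise is the case $p=1$, for which we write $\Gamma_f\doteq\Gamma_0$ and $\Gamma_w\doteq\Gamma_1$. The setting of \citet{lahr25} is obtained when $P_1$ is the inverse Gram matrix of their noise kernel. Define
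\[
  q_0(f)\doteq\frac{\|f\|_{\Hk}^2}{\Gamma_0^2},\qquad
  q_i(f)\doteq\frac{\|y-Lf\|_{P_i}^2}{\Gamma_i^2},\qquad
  \F_\kappa\doteq\{f\in\Hk: q_i(f)\le\kappa^2,\ i=0,\dots,p\}.
\]
The functions consistent with the data form the set $\F\doteq\F_1$. The optimal bounds $\fu(x)$ and $\fl(x)$ are the maximum and the minimum of $f(x)$ over $\F$. The maximum over $\F_\kappa$ is denoted by $\fu_\kappa(x)$.

Our guarantees use only that $L$ and $f\mapsto f(x)$ are bounded and linear. They therefore hold, with the same GPs, for all bounded linear functionals of $f$. In particular, they cover $\fl$ and the vector-valued setting of \citet{lahr26}.

\section{Kernel regression bounds from finitely many Gaussian processes}

For $\sigma\in(0,\infty)^p$, let $W_\sigma\doteq(\sum_{i=1}^p\sigma_i^{-2}P_i)^{-1}$ and $G_\sigma\doteq LL^*+W_\sigma$, where $LL^*$ is the Gram matrix of the inputs. The GP with noise covariance $W_\sigma$ has posterior mean and variance
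\[
  \mu_\sigma\doteq L^*G_\sigma^{-1}y,\qquad
  \Sigma_\sigma(x)\doteq k(x,x)-\|Lk_x\|^2_{G_\sigma^{-1}} .
\]
The associated bound is
\begin{equation}\label{eq:gp}
  \fu^\sigma(x)\doteq\mu_\sigma(x)+\beta_\sigma\sqrt{\Sigma_\sigma(x)},\qquad
  \beta_\sigma^2\doteq\Gamma_0^2+\sum_{i=1}^p\frac{\Gamma_i^2}{\sigma_i^2}-\|y\|^2_{G_\sigma^{-1}} .
\end{equation}

\begin{lemma}[\citealp{lahr25,lahr26}]\label{lem:gp}
Let $\F\ne\emptyset$, let $s_0,\dots,s_p>0$, and set $\sigma_i^2=s_0\Gamma_i^2/(s_i\Gamma_0^2)$. Then $\fu^\sigma(x)$ is the maximum of $f(x)$ over the ellipsoid $\{f:\sum_{i=0}^ps_i(q_i(f)-1)\le0\}$. In particular, $\fu\le\fu^\sigma$.
\end{lemma}

Sections~\ref{sec:fixed}--\ref{sec:main} treat energy-bounded noise, and Section~\ref{sec:multi} treats $p\ge2$.

\subsection{Data-independent noise parameters}\label{sec:fixed}

We first measure the loss by the inflation of the norm bounds that would explain it.

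\begin{theorem}\label{thm:fixed}
Let $p=1$, $\F\neq\emptyset$ and $m\ge1$. Set
\[
  \sigma_j=\frac{\Gamma_w}{\Gamma_f}\tan\frac{j\pi}{2m+2}\quad(j=1,\dots,m),\qquad
  \kappa_m=\Big(\cos\frac{\pi}{2m+2}\Big)^{-1}.
\]
Then
\begin{equation}\label{eq:sandwich}
  \fu(x)\le\min_{j}\fu^{\sigma_j}(x)\le\fu_{\kappa}(x)\qquad\text{for all }x\in\mathcal X
\end{equation}
holds with $\kappa=\kappa_m$. For each $\kappa\in[1,\kappa_m)$, there is a problem for which no $m$ noise parameters satisfy \eqref{eq:sandwich}.
\end{theorem}

\noindent\emph{Sketch of proof:}
The weights $s$ of Lemma~\ref{lem:gp} work at $x$ if they are close, in $\chi^2$-divergence, to the Lagrange multipliers of the inflated problem. This leaves a covering problem on $[0,1]$, which we solve exactly. See Appendix~\ref{app:fixed} for the full proof.

\medskip
Since $\kappa_{11}<1.009$, eleven fixed GPs cost less than a $1\%$ overestimate of $\Gamma_f$ and $\Gamma_w$. However, if the data nearly exhaust both norm bounds, a small inflation can widen the envelope by a large factor. We therefore turn to relative errors.

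\subsection{Data-dependent noise parameters}\label{sec:adapted}

Under Assumption~\ref{ass}, let $\fc$ be the \emph{analytic center} of $\F$, that is, the maximizer of $\sum_{i=0}^p\log(1-q_i(f))$. Its \emph{slacks} are $\eta_i\doteq1-q_i(\fc)\in(0,1]$. We call a family of bounds $U_1,\dots,U_m$ \emph{$\eps$-tight} if
\begin{equation}\label{eq:tight}
  0\le\min_jU_j(x)-\fu(x)\le\eps\,\big(\fu(x)-\fc(x)\big)\qquad\text{for all }x\in\mathcal X .
\end{equation}
The families constructed below also satisfy \eqref{eq:tight} for the functional $-f(x)$. Their two-sided envelope is thus at most $1+\eps$ times as wide as $[\fl(x),\fu(x)]$, at every $x$. Conversely, any valid envelope of that width is $(p+2)\eps$-tight, because $\fu-\fl\le(p+2)(\fu-\fc)$ by Lemma~\ref{lem:center}. The orders of our lower bounds are therefore not caused by the choice of center.

For $p=1$, the center is the GP mean for the parameter $\sigma_{\mathrm c}^2\doteq\eta_1\Gamma_w^2/(\eta_0\Gamma_f^2)$, since it minimizes $q_0/\eta_0+q_1/\eta_1$. It is thus found by one scalar search per data set. We place a grid around $\sigma_{\mathrm c}$. Given $m\ge1$ and $\theta>0$, let $h\doteq\frac1m\arsinh(2/\sqrt\theta)$ and
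\[
  u_j\doteq\frac\theta4\Big(\cosh\big(2(j-1)h\big)\cosh(2jh)-1\Big),\qquad
  u_{m+1-j}\doteq\frac1{u_j}\qquad(1\le j\le m/2),
\]
with $u_{(m+1)/2}\doteq1$ if $m$ is odd. The noise parameters are
\begin{equation}\label{eq:grid}
  \sigma_j^2\doteq\sigma_{\mathrm c}^2\,\frac{1+\theta/u_j}{1+\theta u_j},\qquad j=1,\dots,m .
\end{equation}

\begin{theorem}\label{thm:adapted}
Let Assumption~\ref{ass} hold with $p=1$, and let $\eta\doteq\max\{\eta_0,\eta_1\}$.
\begin{enumerate}
\item[(i)] For $\delta\in(0,1]$ and $\theta=\sqrt{\delta\eta/3}$, the bounds $\fu^{\sigma_1},\dots,\fu^{\sigma_m}$ given by \eqref{eq:grid} are $\eps$-tight with
\[
  \eps=(1+\delta)\left[\cosh\Big(\frac1m\log\frac{30}{\sqrt{\delta\eta}}\Big)-1\right].
\]
\item[(ii)] For each $\eta\in(0,1)$, there is a problem with $\eta_0=\eta_1=\eta$ for which every $\eps$-tight family of $m$ bounds \eqref{eq:gp} satisfies
\[
  \eps\ge\cosh\Big(\frac1m\log\frac1{\sqrt\eta}\Big)-1 .
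\]
\end{enumerate}
\end{theorem}

\noindent\emph{Sketch of proof:}
Once each constraint is divided by its slack, the two gradients at $\fc$ cancel. The loss caused by a wrong multiplier is then bounded by a hyperbolic cosine, and the grid equalizes this bound (Appendix~\ref{app:upper}). For (ii), the loss is computed exactly on the intersection of two discs (Appendix~\ref{app:balls}).

\medskip
Fix $\eps$, let $\eta\to0$, and take $\delta=1/\log(1/\eta)$. The two parts show that the worst-case number of noise parameters is
\[
  (1+o(1))\,\frac{\log(1/\eta)}{2\arcosh(1+\eps)} .
\]
Only the \emph{larger} slack matters, and $\eta_i\ge(1-q_i(\ftr))/2$ by Lemma~\ref{lem:center}. Hence $O(\eps^{-1/2})$ parameters suffice as soon as one of the two norm bounds is loose by a fixed factor.

\subsection{Optimal family}\label{sec:main}

By Theorem~\ref{thm:adapted}(ii), no fixed number of noise parameters is accurate for all data sets. We remove this obstruction with a redundant measurement. Let $g\doteq2P_1(y-L\fc)/(\eta_1\Gamma_w^2)$. Lemma~\ref{lem:center} shows that
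\begin{equation}\label{eq:pseudo}
  |g^\top L\fc-g^\top Lf|\le1\qquad\text{for all }f\in\F .
\end{equation}
We may therefore append the row $g^\top L$ to $L$ and the value $g^\top L\fc$ to $y$, and give this \emph{pseudo-measurement} its own noise constraint with bound $1$. This leaves $\F$ unchanged. Let $\widetilde U_j$ be the bound \eqref{eq:gp} for these $N+1$ measurements, with the noise parameters $\sigma_j$ from \eqref{eq:grid} and $\varsigma_j$ given by
\begin{equation}\label{eq:varsigma}
  \varsigma_j^2\doteq\frac{1+\theta/u_j}{2\theta^2\eta_0\Gamma_f^2}.
\end{equation}
The noise covariance of the $j$-th GP is thus $\operatorname{diag}(\sigma_j^2P_1^{-1},\varsigma_j^2)$.

For the lower bound we admit every \emph{bound of GP type}. By this we mean any function $x\mapsto\mu(x)+\langle k_x,\Sigma k_x\rangle^{1/2}$, where $\mu\in\Hk$ and $\Sigma\succeq0$ is a bounded operator on $\Hk$. Both may depend on the problem in an arbitrary way. We can now state our main result.

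\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with $p=1$.
\begin{enumerate}
\item[(i)] For every $m\ge1$ and $\theta=m^{-2}$, the bounds $\widetilde U_1,\dots,\widetilde U_m$ are $\eps_m$-tight, where
\[
  \eps_m\doteq2\Big(1+\frac2{m^4}\Big)\sinh^2\Big(\frac{\arsinh(2m)}m\Big)+\frac2{m^2}
  =(2+o(1))\frac{\log^2m}{m^2}.
\]
\item[(ii)] There are absolute constants $c,\bar\eps>0$ with the following property. For each $\eps\in(0,\bar\eps]$, there is a problem with $N=3$ for which every $\eps$-tight family of bounds of GP type has at least $c\,\eps^{-1/2}\log(1/\eps)$ members.
\end{enumerate}
Hence the worst-case number of GPs needed for accuracy $\eps$ is $\Theta(\eps^{-1/2}\log(1/\eps))$.
\end{theorem}

\noindent\emph{Sketch of proof:}
In Theorem~\ref{thm:adapted}, the slack enters only through the curvature of the constraints in a single direction. The pseudo-measurement supplies this curvature at an additive cost of $2\theta$ (Appendix~\ref{app:upper}). For (ii), we exhibit a two-parameter set of test points of measure at least $c\log(1/\eps)$. Any one enclosing ellipsoid is accurate only on a subset of measure $C\sqrt\eps$ (Appendix~\ref{app:lower}).

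\medskip
The number $\eps_m$ depends on $m$ alone. For example, $\eps_{85}<0.01$.

\subsection{Several noise constraints}\label{sec:multi}

For $p\ge2$, the logarithm in Theorem~\ref{thm:adapted} becomes a power.

\begin{theorem}\label{thm:multi}
Let $p\ge2$, $\kappa\in(1,2]$ and $\eps\in(0,1]$.
\begin{enumerate}
\item[(i)] There is a set of at most $C_p(\kappa-1)^{-p/2}$ vectors $\sigma$, depending only on $\kappa$ and $\Gamma_0,\dots,\Gamma_p$, that satisfies \eqref{eq:sandwich} whenever $\F\ne\emptyset$.
\item[(ii)] Under Assumption~\ref{ass}, with $\eta\doteq\min_i\eta_i$, there is an $\eps$-tight family of at most $C_p\,\eps^{-p/2}\eta^{-(p-1)/2}$ bounds \eqref{eq:gp}.
\item[(iii)] Both counts, with $c_p$ in place of $C_p$, are necessary for some problem. In (ii), this holds for every $\eta\in(0,1/2]$.
\end{enumerate}
\end{theorem}

\noindent\emph{Sketch of proof:}
For (i) and (ii), we cover the simplex of multipliers. In (ii), the radial step size can be chosen independently of $\eta$ (Appendix~\ref{app:multi}). For an intersection of $p+1$ balls, choosing noise parameters amounts to covering a ball in $p$-dimensional hyperbolic space, and a comparison of volumes gives (iii) (Appendix~\ref{app:balls}).

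\section{Related work and discussion}

\subsection{Known results as limiting cases}

The sets $\F_\kappa$ are weakly compact and decrease to $\F$ as $\kappa\downarrow1$, so $\fu_\kappa(x)\downarrow\fu(x)$. Theorems~\ref{thm:fixed} and~\ref{thm:multi}(i) therefore imply \eqref{eq:known}, that is, Theorem~1 of \citet{lahr25} and Theorem~1(ii) of \citet{lahr26}. For this, $\F\neq\emptyset$ suffices and strict feasibility is not needed. At the other extreme, $m=1$ in Theorem~\ref{thm:fixed} gives the classical choice $\sigma=\Gamma_w/\Gamma_f$ and the factor $\sqrt2$ of \citet{miller}.

\subsection{Comparison with deterministic results}

\paragraph{Optimal recovery}
Regularization with a suitable parameter gives minimax estimates in Hilbert spaces \citep{melkman,foucart}. Those works select one estimate of smallest worst-case error in norm. Here the whole envelope is approximated, relative to its local width.

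\paragraph{Ellipsoidal approximation}
Weighted sums of quadratic constraints are a classical way to enclose their intersection \citep{kahan}. \citet{sonnevend} showed that one ellipsoid at the analytic center approximates the intersection up to a factor that depends only on the number of constraints. We borrow the analytic center from this literature, and our pseudo-measurement is modeled on the rank-one term in the Hessian of the logarithmic barrier. Theorem~\ref{thm:main} replaces the constant factor by $1+\eps$, using a number of ellipsoids of optimal order.

\paragraph{Regularization paths}
Grids of size $O(\eps^{-1/2})$ approximate the solution paths of regularized problems \citep{giesen,ndiaye}. There, $\eps$ is an additive error in one objective, and the constant depends on the problem and on the range of the parameter. Theorem~\ref{thm:main}(ii) shows that this rate cannot hold with a universal constant for the relative error \eqref{eq:tight}.

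\subsection{Comparison with probabilistic results}

For sub-Gaussian noise, \citet{flynn} construct confidence sets of the form $\F$ with $p=1$, $P_1=I_N$ and a data-dependent $\Gamma_w$. They already propose to restrict the infimum in \eqref{eq:known} to a small grid. We are not aware of an earlier bound on the resulting excess width. Theorems~\ref{thm:fixed}--\ref{thm:main} provide grids with such a bound. As they are deterministic statements about $\F$, adapting the grid to the data does not lower the confidence level.

\subsection{Limitations}

The kernel and the norm bounds are taken as known, and the analytic center is assumed to be computed exactly. The lower bounds use linear kernels, so a particular kernel may need fewer GPs. The constants in the two parts of Theorem~\ref{thm:main} are not matched, and we have not determined its analogue for $p\ge2$. The counts in Theorem~\ref{thm:multi} are practical only for small $p$. Finally, for $p=1$ a search over $\sigma$ is inexpensive once the Gram matrix has been diagonalized. What our bounds add is a formula without inner optimization whose accuracy is known in advance. We make no claim about running times.

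\section{Conclusions}

Under energy-bounded noise, the optimal kernel regression envelope is approximated to relative accuracy $\eps$, at all test points simultaneously, by $O(\eps^{-1/2}\log(1/\eps))$ explicit Gaussian processes. No family of bounds of GP type achieves a smaller order. Natural next steps are to design pseudo-measurements for several noise constraints and to update the family as data arrive.

\newpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\noindent{\Large\bfseries Technical Appendix}

\medskip\noindent
Appendix~\ref{app:aux} gathers the tools shared by the proofs. Theorem~\ref{thm:fixed} is proved in Appendix~\ref{app:fixed}. Appendices~\ref{app:upper} and~\ref{app:multi} establish the remaining guarantees, and Appendices~\ref{app:lower} and~\ref{app:balls} the remaining lower bounds.

\section{Auxiliary results}\label{app:aux}

Let $n\doteq p+1$. Sums over constraints run over $i=0,\dots,p$. We write $q_i=\|r_i\|^2$ with the affine maps $r_0(f)=f/\Gamma_0$ and $r_i(f)=P_i^{1/2}(y-Lf)/\Gamma_i$. The query is a bounded linear functional $\ell$, and we exclude the trivial case $\ell=0$. A nonempty set $\F_\kappa$ is weakly compact, so $\ell$ has a maximizer $\fs$ on it. If $\F_\kappa$ has a strictly feasible point, the Karush--Kuhn--Tucker (KKT) theorem expresses $\ell$ as a nonnegative combination of the gradients at $\fs$ of the active constraints.

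\begin{proof}[Proof of Lemma~\ref{lem:gp}]
Let $A=I+L^*W_\sigma^{-1}L$, so that $A^{-1}=I-L^*G_\sigma^{-1}L$. Completing the square gives
\[
  \frac{\Gamma_0^2}{s_0}\sum_is_i(q_i(f)-1)=\langle f-\mu_\sigma,A(f-\mu_\sigma)\rangle-\beta_\sigma^2 .
\]
The maximum of $f(x)$ over the ellipsoid is therefore $\mu_\sigma(x)+\beta_\sigma\langle k_x,A^{-1}k_x\rangle^{1/2}=\fu^\sigma(x)$. The ellipsoid contains $\F$.
\end{proof}

\subsection{Normal form at the analytic center}

Let Assumption~\ref{ass} hold. The function $\sum_i\log(1-q_i)$ is upper semicontinuous on $\F$, strictly concave where it is finite, and finite at $\ftr$. Hence $\fc$ exists and is unique, and all $\eta_i$ are positive. Define
\[
  \phi_i\doteq\frac{q_i-1}{\eta_i},\qquad
  \rho_i(f)\doteq\frac{r_i(f)-r_i(\fc)}{\sqrt{\eta_i}},\qquad
  z_i(f)\doteq\frac{2\langle r_i(\fc),\rho_i(f)\rangle}{\sqrt{\eta_i}} .
\]
Both $\rho_i$ and $z_i$ are linear in $f-\fc$. Expanding $q_i$, and using the stationarity condition $\sum_i\nabla q_i(\fc)/\eta_i=0$, we obtain
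\begin{equation}\label{eq:normal}
  \phi_i=\|\rho_i\|^2+z_i-1,\qquad \sum_iz_i=0 .
\end{equation}

\begin{lemma}\label{lem:center}
Every $f\in\F$ satisfies $-p\le z_i(f)\le1$, $\ 1-q_i(f)\le n\eta_i$, and $\fc-(f-\fc)/n\in\F$. Consequently, $\fu-\fl\le(p+2)(\fu-\fc)$, and \eqref{eq:pseudo} holds for $p=1$.
\end{lemma}

\begin{proof}
Since all $\phi_i(f)\le0$, \eqref{eq:normal} gives $z_i\le1$, hence $z_i\ge-p$. It also gives $\sum_i\|\rho_i\|^2\le n$ and $-\phi_i\le-\sum_j\phi_j\le n$. At the point $\fc-(f-\fc)/n$, the value of $\phi_i$ is at most $n/n^2+p/n-1=0$. Applying this to a minimizer of $f(x)$ yields $\fc-\fl\le n(\fu-\fc)$. For $p=1$, we have $z_1(f)=g^\top L(\fc-f)$.
\end{proof}

The next lemma reduces the analysis of \eqref{eq:tight} to inequalities between finitely many scalars.

\begin{lemma}\label{lem:scalar}
Let $\fs$ maximize $\ell$ over $\F$. There is a nonzero $t\in\R^n_{\ge0}$ with
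\begin{equation}\label{eq:denominator}
  \ell(\fs)-\ell(\fc)\ge\sum_it_i+n\min_it_i
\end{equation}
and with the following property. For each $f\in\Hk$, let $\zeta_i\doteq z_i(f)-z_i(\fs)$. Then there are numbers $b_i$ and $D_i\ge0$ such that, with $a_i\doteq b_i+\zeta_i$ and $D\doteq(\sum_iD_i^2)^{1/2}$,
\begin{gather}
  \ell(f)-\ell(\fs)=t^\top a,\qquad \phi_i(f)=a_i+D_i^2,\label{eq:identities}\\
  \Big|\sum_ia_i\Big|\le\sum_i|b_i|\le2\sqrt n\,D,\qquad
  |\zeta_i|\le2\sqrt{\frac{1-\eta_i}{\eta_i}}\,D_i,\qquad
  |a_i|\le\frac{2D_i}{\sqrt{\eta_i}} .\label{eq:estimates}
\end{gather}
\end{lemma}

\begin{proof}
By the KKT theorem, $\ell=\sum_it_i\nabla\phi_i(\fs)$ with $t\ge0$ and $t_i\phi_i(\fs)=0$. To treat active and inactive constraints alike, we append one real coordinate and set
\[
  v_i\doteq\big(\rho_i(\fs),\sqrt{-\phi_i(\fs)}\big),\quad
  \Delta_i\doteq(\rho_i(f),0)-v_i,\quad
  D_i\doteq\|\Delta_i\|,\quad b_i\doteq2\langle v_i,\Delta_i\rangle .
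\]
By \eqref{eq:normal}, $\|v_i\|^2=1-z_i(\fs)$, and so $\sum_i\|v_i\|^2=n$. It follows that
\[
  \phi_i(f)=\|v_i+\Delta_i\|^2+z_i(\fs)+\zeta_i-1=a_i+D_i^2 .
\]
If $t_i>0$, the appended coordinate vanishes and $a_i=\langle\nabla\phi_i(\fs),f-\fs\rangle$. This proves \eqref{eq:identities}. For $f=\fc$, we have $\phi_i=-1$ and $D_i=\|v_i\|$. Thus $\ell(\fs)-\ell(\fc)=\sum_it_i(1+\|v_i\|^2)$, which implies \eqref{eq:denominator}.

All of \eqref{eq:estimates} follows from the Cauchy--Schwarz inequality. The first estimate uses $\sum_i\zeta_i=0$ and $\sum_i\|v_i\|^2=n$. For the other two, let $c_i\doteq(r_i(\fc)/\sqrt{\eta_i},0)$. Then $\zeta_i=2\langle c_i,\Delta_i\rangle$ and $a_i=2\langle c_i+v_i,\Delta_i\rangle$, where $\|c_i\|^2=(1-\eta_i)/\eta_i$ and $\|c_i+v_i\|^2=q_i(\fs)/\eta_i-\phi_i(\fs)=1/\eta_i$.
\end{proof}

\subsection{Covering lemmas}

For $\psi\ge0$ and $Z>1$, define
\[
  \Psi(\psi,Z)\doteq\frac{(\cosh\psi-Z/\cosh\psi)^2}{Z-1}.
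\]

\begin{lemma}\label{lem:radial}
Let $h>0$.
\begin{enumerate}
\item[(a)] If $0\le\psi_0\le\psi\le\psi_0+2h$ and $Z=\cosh\psi_0\cosh(\psi_0+2h)$, then $\Psi(\psi,Z)\le4\sinh^2h$.
\item[(b)] If $0\le\Lambda-h\le\psi\le\Lambda$ and $Z=\cosh^2\Lambda$, then $\Psi(\psi,Z)\le4\sinh^2h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\cosh\psi-Z/\cosh\psi$ is increasing. Its values at the two endpoints are $\mp(\cosh(\psi_0+2h)-\cosh\psi_0)=\mp2\sinh(\psi_0+h)\sinh h$. Moreover, $Z-1=\sinh^2(\psi_0+h)+\sinh^2h$.

(b) We have
\[
  \sqrt{\Psi(\psi,Z)}=\frac{\cosh^2\Lambda-\cosh^2\psi}{\sinh\Lambda\cosh\psi}
  =\frac{2\sinh(\Lambda+\psi)\sinh(\Lambda-\psi)}{\sinh(\Lambda+\psi)+\sinh(\Lambda-\psi)}\le2\sinh h .\qedhere
\]
\end{proof}

For probability vectors $t$ and $s$ with $s>0$, let
\[
  \chi^2(t,s)\doteq\sum_i\frac{(t_i-s_i)^2}{s_i}=\sum_i\frac{t_i^2}{s_i}-1 .
\]

\begin{lemma}\label{lem:net}
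Let $d\ge1$, $\delta>0$ and $J\doteq\lceil2(d+1)/\sqrt\delta\rceil$. There is a set of at most $(d+1)J^d$ positive probability vectors $s\in\R^{d+1}$ such that each probability vector $t$ has $\chi^2(t,s)\le\delta$ for one of them.
\end{lemma}

\begin{proof}
Take all vectors $s_i=l_i^2/\|l\|^2$ with $l\in\{1,\dots,J\}^{d+1}$ and $\max_il_i=J$. Given $t$, let $v_i=J\sqrt{t_i/\max_jt_j}$ and $l_i=\max\{1,\lceil v_i\rceil\}$. The sum $\sum_i(t_i-\gamma s_i)^2/s_i$ is minimal at $\gamma=1$. Evaluating it at $\gamma=\|l\|^2/\|v\|^2$ gives
\[
  \chi^2(t,s)\le\frac{\|l\|^2}{\|v\|^4}\sum_i\frac{(v_i^2-l_i^2)^2}{l_i^2}\le\frac{(d+1)J^2}{J^4}\cdot4(d+1)\le\delta .\qedhere
\]
\end{proof}

\subsection{Realizing ellipsoids by regression problems}\label{app:realize}

Consider ellipsoids $\{X\in\R^d:\|M_i(X-o_i)\|\le1\}$, $i=0,\dots,p$, with invertible $M_i$ and a common interior point. Take the linear kernel on $\mathcal X=\R^d$, and identify $X$ with the function $f(x)=x^\top M_0(X-o_0)$. For each $i\ge1$, take a batch of $d$ measurements whose inputs are the rows of $M_iM_0^{-1}$ and whose outputs are $M_i(o_i-o_0)$. Let $P_i$ be the coordinate projection onto this batch, and let all $\Gamma_i=1$.

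Then $N=pd$ and $q_i=\|M_i(X-o_i)\|^2$, and Assumption~\ref{ass} holds. As $x$ varies, $f(x)$ runs through all linear functionals of $X$, up to additive constants that cancel in \eqref{eq:sandwich} and \eqref{eq:tight}. A bound of GP type is valid for all $x$ exactly when it is the support function of an ellipsoid containing $\F$. We may therefore prove lower bounds directly in the variable $X$.

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\paragraph{A sufficient condition}
This step holds for every $p$. Let $\kappa>1$ and let $\fs$ maximize $\ell$ over $\F_\kappa$. Each point of $\F$ is strictly feasible for $\F_\kappa$. After rescaling $\ell$, we thus have $\ell=\sum_it_i\nabla q_i(\fs)$ for a probability vector $t$, where $\|r_i(\fs)\|=\kappa$ whenever $t_i>0$. Let $s$ be a positive probability vector, and let $\sum_is_iq_i(f)\le1$. Then
\[
  \ell(f)-\ell(\fs)=2\sum_it_i\big(\langle r_i(\fs),r_i(f)\rangle-\kappa^2\big)
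  \le2\kappa\Big(\sum_it_i\|r_i(f)\|-\kappa\Big)
  \le2\kappa\Big(\sqrt{1+\chi^2(t,s)}-\kappa\Big).
\]
By Lemma~\ref{lem:gp}, a finite set of weights therefore satisfies \eqref{eq:sandwich} provided that
\begin{equation}\label{eq:cover}
  \text{each probability vector $t$ has }\chi^2(t,s)\le\kappa^2-1\text{ for some $s$ in the set.}
\end{equation}

\paragraph{Optimal covering}
Let $p=1$. Write $\kappa=1/\cos\alpha$ with $\alpha\in(0,\pi/2)$, and $s_0=(1-\cos\varphi)/2$ with $\varphi\in(0,\pi)$. The corresponding noise parameter is $(\Gamma_w/\Gamma_f)\tan(\varphi/2)$. Parametrize $t_0\in[0,1]$ as $t_0=\frac12-\frac{\cos\vartheta}{2\cos\alpha}$ with $\vartheta\in[\alpha,\pi-\alpha]$. Since $\chi^2(t,s)=(t_0-s_0)^2/(s_0s_1)$,
\[
  \chi^2(t,s)\le\tan^2\alpha
  \iff\cos(\varphi+\alpha)\le\cos\vartheta\le\cos(\varphi-\alpha)
  \iff|\vartheta-\varphi|\le\alpha .
\]
Hence $m$ weights can satisfy \eqref{eq:cover} only if $2m\alpha\ge\pi-2\alpha$, that is, only if $\kappa\ge\kappa_m$. For $\kappa=\kappa_m$, the angles $\varphi_j=2j\alpha$ satisfy it. This proves \eqref{eq:sandwich}.

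\paragraph{Sharpness}
Take the linear kernel on $\R^2$, one input $x_1=(0,1/\delta)$ with $\delta>0$, $y=0$, and $P_1=\Gamma_f=\Gamma_w=1$. Write $f(x)=(X_0,\delta X_1)\,x$, so that $q_0=X_0^2+\delta^2X_1^2$ and $q_1=X_1^2$. For a probability vector $t$, the test point $x=(t_0,t_1/\delta)$ gives $f(x)=t_0X_0+t_1X_1$, and hence $\fu_\kappa(x)\le\kappa$. If $\sigma$ corresponds to the probability vector $s$, then Lemma~\ref{lem:gp} gives
\[
  \fu^\sigma(x)^2=\frac{t_0^2}{s_0}+\frac{t_1^2}{s_1+\delta^2s_0}\ge\frac{1+\chi^2(t,s')}{1+\delta^2},
  \qquad s'\doteq\frac{(s_0,\ s_1+\delta^2s_0)}{1+\delta^2s_0}.
\]
Fix $\kappa'\in(\kappa,\kappa_m)$, and choose $\delta$ with $\kappa\sqrt{1+\delta^2}<\kappa'$. For any $m$ noise parameters, the previous step yields a vector $t$ with $1+\chi^2(t,s')>\kappa'^2$ for all $m$ vectors $s'$. At the corresponding test point, \eqref{eq:sandwich} fails.\qed

\section{Proof of Theorems~\ref{thm:adapted}(i) and~\ref{thm:main}(i)}\label{app:upper}

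Here $p=1$. Let $T(u)\doteq(1+\theta/u,\ 1+\theta u)$ and $\phi\doteq(\phi_0,\phi_1)$. By Lemma~\ref{lem:gp}, \eqref{eq:grid} and \eqref{eq:varsigma}, the bounds $\fu^{\sigma_j}(x)$ and $\widetilde U_j(x)$ are the maxima of $f(x)$ over
\[
  \E_j\doteq\{f:T(u_j)^\top\phi(f)\le0\},\qquad
  \widetilde\E_j\doteq\{f:T(u_j)^\top\phi(f)+2\theta^2(z_1(f)^2-1)\le0\},
\]
respectively. Both sets contain $\F$, which gives the left inequality in \eqref{eq:tight}.

\subsection{Loss caused by a wrong multiplier}

\begin{lemma}\label{lem:key}
Let $M>0$ and $\nu\ge0$. Let $\mathcal A_j$ be the set of $a\in\R^2$ for which some $R\ge0$ satisfies
\begin{equation}\label{eq:Aj}
  T(u_j)^\top a\le-R^2+\nu,\qquad (a_0+a_1)^2+\theta^2(a_1-a_0)^2\le8MR^2 .
\end{equation}
For each $t\in\R^2_{\ge0}$, there is an index $j$ such that
\begin{equation}\label{eq:key}
  t^\top a\le\Big(2M\sinh^2h+\frac\nu{2\theta}\Big)\big(t_0+t_1+2\min\{t_0,t_1\}\big)\qquad\text{for all }a\in\mathcal A_j .
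\end{equation}
\end{lemma}

\begin{proof}
For each $j$, the vectors $t$ that satisfy \eqref{eq:key} form a closed cone. The rays through $T(u)$, $u>0$, fill the open quadrant. It thus suffices to treat $t=T(u)$.

\emph{Step 1: one node.} Write $u=e^\omega$ and $u_j=e^{\omega'}$, and let $a\in\mathcal A_j$. Set
\[
  \gamma\doteq\frac{\cosh\omega}{\cosh\omega'},\qquad \lambda\doteq\cosh(\omega-\omega')-1 .
\]
Since $T(u)^\top a=(1+\theta\cosh\omega)(a_0+a_1)+\theta\sinh\omega\,(a_1-a_0)$, we have
\[
  \big(T(u)-\gamma T(u_j)\big)^\top a=(1-\gamma)(a_0+a_1)+(\sinh\omega-\gamma\sinh\omega')\,\theta(a_1-a_0).
\]
The squares of the two coefficients add up to
\[
  \cosh^2\omega+\gamma^2\cosh^2\omega'-2\gamma(1+\sinh\omega\sinh\omega')=2\gamma\lambda .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:Aj},
\[
  T(u)^\top a\le-\gamma R^2+\gamma\nu+4R\sqrt{\gamma M\lambda}\le4M\lambda+\nu\cosh\omega .
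\]
For $t=T(u)$, the last factor in \eqref{eq:key} is at least $4+2\theta\cosh\omega$. It remains to find $j$ with
\[
  G(u,u_j)\doteq\frac{4\lambda}{4+2\theta\cosh\omega}\le2\sinh^2h .
\]

\emph{Step 2: choice of the node.} We have $G(1/u,1/u_j)=G(u,u_j)$, and the set of nodes is closed under inversion. So we may assume $u\le1$. Let $\Lambda\doteq mh$, so that $\frac\theta4\sinh^2\Lambda=1$. Write $u=\frac\theta4\sinh^2\psi$ with $\psi\in[0,\Lambda]$, and $u_j=\frac\theta4(Z_j-1)$. Then
\[
  G(u,u_j)=\frac{(u-u_j)^2}{2u_j\big(u+\frac\theta4(1+u^2)\big)}
  \le\frac{(u-u_j)^2}{2u_j(u+\frac\theta4)}=\frac12\Psi(\psi,Z_j).
\]
If $\psi\in[2(j-1)h,2jh]$ for some $j\le m/2$, apply Lemma~\ref{lem:radial}(a). Otherwise $m$ is odd and $\psi\in[\Lambda-h,\Lambda]$. Then apply Lemma~\ref{lem:radial}(b) to the node $u_j=1$, for which $Z_j=\cosh^2\Lambda$.
\end{proof}

Now fix $\ell$, take $t$ from Lemma~\ref{lem:scalar}, and write $\zeta\doteq\zeta_1=-\zeta_0$. By \eqref{eq:estimates}, every $f\in\Hk$ satisfies
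\begin{equation}\label{eq:sumdiff}
  (a_0+a_1)^2\le8D^2,\qquad |a_1-a_0|\le\sqrt8\,D+2|\zeta| .
\end{equation}
As both entries of $T(u_j)$ exceed $1$, \eqref{eq:identities} gives
\begin{equation}\label{eq:Tphi}
  T(u_j)^\top a\le T(u_j)^\top\phi(f)-D^2 .
\end{equation}
Suppose that, for every $j$, each $f$ in the $j$-th ellipsoid has $a\in\mathcal A_j$. Then \eqref{eq:denominator}, \eqref{eq:identities} and Lemma~\ref{lem:key} show that the family is $\eps$-tight with
\begin{equation}\label{eq:final}
  \eps=2M\sinh^2h+\frac{\nu}{2\theta}.
\end{equation}
It remains to determine $M$ and $\nu$.

\subsection{Without the pseudo-measurement}

Let $f\in\E_j$. By \eqref{eq:Tphi}, the first inequality in \eqref{eq:Aj} holds with $R=D$ and $\nu=0$. Using \eqref{eq:estimates} for the constraint with the larger slack, and then the Cauchy--Schwarz inequality, we get
\[
  |a_1-a_0|\le\big(\sqrt8\sqrt\eta+4\sqrt{1-\eta}\big)\frac D{\sqrt\eta}\le\sqrt{\frac{24}\eta}\,D .
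\]
The second inequality in \eqref{eq:Aj} thus holds with $M=1+3\theta^2/\eta=1+\delta$. Hence \eqref{eq:final} equals $(1+\delta)(\cosh(2h)-1)$. Finally, $\cosh(2mh)=1+8/\theta$ implies $e^{2mh}\le2+16/\theta\le30/\sqrt{\delta\eta}$. This proves Theorem~\ref{thm:adapted}(i).\qed

\subsection{With the pseudo-measurement}

Let $f\in\widetilde\E_j$. Since $|z_1(\fs)|\le1$, we have $\zeta^2\le2z_1(f)^2+2$. By \eqref{eq:Tphi},
\[
  T(u_j)^\top a\le-D^2-2\theta^2(z_1(f)^2-1)\le-(D^2+\theta^2\zeta^2)+4\theta^2 .
\]
By \eqref{eq:sumdiff},
\[
  (a_0+a_1)^2+\theta^2(a_1-a_0)^2\le8D^2+\theta^2(16D^2+8\zeta^2)\le8(1+2\theta^2)(D^2+\theta^2\zeta^2).
\]
Thus \eqref{eq:Aj} holds with $R^2=D^2+\theta^2\zeta^2$, $M=1+2\theta^2$ and $\nu=4\theta^2$. For $\theta=m^{-2}$ we have $h=\arsinh(2m)/m$, and \eqref{eq:final} equals $\eps_m$. This proves Theorem~\ref{thm:main}(i).\qed

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}

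Throughout, $\eps$ is smaller than a suitable absolute constant.

\paragraph{Reduction to a fixed body}
For $\delta\ge0$, let
\[
  \B_\delta\doteq\{X\in\R^3:\ 2X_1^2-X_3+\delta\|X\|^2\le1,\ \ 2X_2^2+X_3+\delta\|X\|^2\le1\},\qquad\B\doteq\B_0 .
\]
The body $\B$ contains the ball $\|X\|\le1/2$ and lies in the ball $\|X\|\le\sqrt2$. For $\delta=\eps/(2+2\eps)$, it follows that $\B/(1+\eps)\subseteq\B_\delta\subseteq\B$. By Appendix~\ref{app:realize}, $\B_\delta$ is the set $\F$ of a problem with $p=1$ and $N=3$. Its analytic center is $X=0$, because there the two constraint functions have equal values and opposite gradients.

Take an $\eps$-tight family of $m$ bounds of GP type for this problem, and dilate its ellipsoids by $1+\eps$. We obtain ellipsoids $E_1,\dots,E_m\supseteq\B$ with $\min_j\max_{E_j}\ell\le(1+3\eps)\max_{\B}\ell$ for all linear $\ell$. Renaming $3\eps$ as $\eps$, it suffices to bound $m$ from below under the hypothesis
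\begin{equation}\label{eq:hyp}
  E_j\supseteq\B\ \text{ for all }j,\qquad \min_j\max_{E_j}\ell\le(1+\eps)\max_{\B}\ell\ \text{ for all }\ell .
\end{equation}

\paragraph{Test functionals}
Let $e(\varphi)\doteq(\cos\varphi,\sin\varphi,0)$ and $e_3\doteq(0,0,1)$. Both constraints of $\B$ are active at $X(\varphi)\doteq e(\varphi)+\cos(2\varphi)\,e_3$. Their gradients there are $g_0=(4\cos\varphi,0,-1)$ and $g_1=(0,4\sin\varphi,1)$. For $\xi\in[0,1/4]$, set
\[
  \ell_{\varphi,\xi}\doteq(1-4\xi\sin^2\varphi)\,g_0+(1+4\xi\cos^2\varphi)\,g_1,\qquad
  d\doteq e_3-\xi e(\varphi).
\]
Both coefficients are nonnegative, so $X(\varphi)$ maximizes $\ell_{\varphi,\xi}$ over $\B$. Direct computation gives $\ell_{\varphi,\xi}^\top X(\varphi)>0$ and $\ell_{\varphi,\xi}^\top d=0$.

Equip $\mathcal R\doteq[0,2\pi]\times[\eps^{1/10},1/4]$ with the measure $\mathrm d\varphi\,\mathrm d\xi/\xi$. Its total mass is at least $c\log(1/\eps)$. Say that an ellipsoid $E\supseteq\B$ \emph{serves} $(\varphi,\xi)\in\mathcal R$ if $\max_E\ell_{\varphi,\xi}\le(1+\eps)\ell_{\varphi,\xi}^\top X(\varphi)$. The served set is closed. By \eqref{eq:hyp}, the sets served by $E_1,\dots,E_m$ cover $\mathcal R$. The theorem thus follows once we show that each of them has measure at most $C\sqrt\eps$.

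\paragraph{Conditions at a served point}
Since $0$ is interior to $E$, we can write $E=\{Q\le0\}$ with $Q(X)=X^\top HX+b^\top X-1$ and $H\succ0$. From $Q(\pm X)\le0$ for $\|X\|\le1/2$, we get $\|H\|\le4$ and $\|b\|\le2$.

Let $E$ serve $(\varphi,\xi)$, and put $Y(\varphi)\doteq(1+\eps)X(\varphi)$. The functional $\ell_{\varphi,\xi}$ is constant on the line $Y(\varphi)+\R d$, where its value is at least its maximum over $E$. This line therefore misses the interior of $E$, and $Q\ge0$ on it. Together with $Q(X(\varphi))\le0$, this gives
\begin{equation}\label{eq:value}
  0\le Q(Y(\varphi))\le C\eps .
\end{equation}
The discriminant of $Q$ along the line is nonpositive, so
\[
  (\nabla Q(Y)^\top d)^2\le4Q(Y)\,d^\top Hd\le C\eps\,(H_{33}+\xi^2).
\]
Let $A_3\doteq\nabla Q(Y)^\top e_3$ and $A_e\doteq\nabla Q(Y)^\top e(\varphi)$. These depend on $\varphi$ but not on $\xi$. The last display reads
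\[
  |A_3-\xi A_e|\le C\sqrt\eps\,\big(\sqrt{H_{33}}+\xi\big),
\]
and in particular $|A_3|\le|A_e|/4+C\sqrt\eps$. By convexity, $\nabla Q(Y)^\top Y\ge Q(Y)-Q(0)\ge1$, and hence $|A_3|+|A_e|\ge1/2$. It follows that $|A_e|\ge1/4$. With $\xi_0(\varphi)\doteq A_3/A_e$, we conclude that
\begin{equation}\label{eq:slope}
  |\xi-\xi_0(\varphi)|\le C\sqrt\eps\,\big(\sqrt{H_{33}}+\xi\big).
\end{equation}

\paragraph{Case 1: $H_{33}\le\eps^{1/5}$}
Here $\sqrt{H_{33}}\le\xi$ on $\mathcal R$, so \eqref{eq:slope} gives $|1-\xi_0(\varphi)/\xi|\le C\sqrt\eps$. For each $\varphi$, the served values of $\log\xi$ thus lie in an interval of length $C\sqrt\eps$. The served set has measure at most $C\sqrt\eps$.

\paragraph{Case 2: $H_{33}>\eps^{1/5}$}
By \eqref{eq:slope}, for each $\varphi$ the served values of $\xi$ lie in an interval of length $C\sqrt\eps$. Their measure under $\mathrm d\xi/\xi$ is at most $C\eps^{1/2-1/10}$.

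We next bound the set of angles that occur. The function $Q(Y(\varphi))$ is a trigonometric polynomial of degree four. Only the term $H_{33}Y_3^2$ contributes to the coefficient of $e^{4\mathrm i\varphi}$, which equals $(1+\eps)^2H_{33}/4$. Hence there are $\lambda_1,\dots,\lambda_8\in\mathbb C$ with
\[
  |Q(Y(\varphi))|=\frac{(1+\eps)^2H_{33}}4\prod_{l=1}^8|e^{\mathrm i\varphi}-\lambda_l| .
\]
By \eqref{eq:value}, at a served point $e^{\mathrm i\varphi}$ is within $C(\eps/H_{33})^{1/8}\le C\eps^{1/10}$ of some $\lambda_l$. Such angles form a set of length at most $C\eps^{1/10}$. Multiplying the two estimates, the served set again has measure at most $C\sqrt\eps$.\qed

\section{Proof of Theorem~\ref{thm:multi}(i) and (ii)}\label{app:multi}

Part (i) follows from \eqref{eq:cover} and Lemma~\ref{lem:net} with $d=p$ and $\delta=\kappa^2-1$.

For part (ii), we use ellipsoids $\{f:\sum_is_i\phi_i(f)\le0\}$ with positive probability vectors $s$. They correspond to the weights $s_i/\eta_i$ in Lemma~\ref{lem:gp}. Rescale $\ell$ so that the vector $t$ of Lemma~\ref{lem:scalar} is a probability vector. By \eqref{eq:denominator} and \eqref{eq:identities}, it suffices to provide, for each such $t$, a vector $s$ for which $t^\top a\le\eps$ on the ellipsoid. On that ellipsoid, with $R\doteq(\sum_is_iD_i^2)^{1/2}$, Lemma~\ref{lem:scalar} gives
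\begin{equation}\label{eq:multi}
  s^\top a\le-R^2,\qquad \sum_is_ia_i^2\le\frac{4R^2}\eta,\qquad
  \Big|\frac1n\sum_ia_i\Big|\le\frac{2R}{\sqrt{n\min_is_i}} .
\end{equation}
Let $\bar s\doteq(1/n,\dots,1/n)$. Write $t=(1-\tau)\bar s+\tau v$, where $\tau\in[0,1]$ and $v$ lies on a facet of the probability simplex.

\paragraph{Case 1: $\tau\le\eps\eta/p$}
Take $s=\bar s$. Since $\chi^2(t,\bar s)\le p\tau^2$, \eqref{eq:multi} and the Cauchy--Schwarz inequality give
\[
  t^\top a\le-R^2+2R\tau\sqrt{p/\eta}\le p\tau^2/\eta\le\eps .
\]

\paragraph{Case 2: $\tau>\eps\eta/p$}
Let $h\doteq\sqrt\eps/5$. Write $\tau=\cosh^{-2}\psi$, and choose an integer $l\ge0$ with $\psi\in[2lh,2(l+1)h]$. Define
\[
  \tau'\doteq\frac1{\cosh(2lh)\cosh(2(l+1)h)},\qquad \delta_l\doteq\frac{\eps\eta\,e^{4lh}}{16}.
\]
As $\tau\le4e^{-4lh}$, we have $\delta_l\le\eps\eta/(4\tau)<p/4$. Apply Lemma~\ref{lem:net} with $d=p-1$ to the facet containing $v$. This gives a point $v'$ of that facet with $\chi^2(v,v')\le\delta_l$, where the common zero coordinate is omitted. Take $s=(1-\tau')\bar s+\tau'v'$ and $\gamma=\tau/\tau'$. Then
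\[
  t=\gamma s+(1-\gamma)\bar s+\tau(v-v'),\qquad n\min_is_i=1-\tau'>0,\qquad s_i\ge\tau'v_i' .
\]
By \eqref{eq:multi}, the Cauchy--Schwarz inequality and maximization over $R$,
\[
  t^\top a\le-\gamma R^2+2R\left(\frac{|1-\gamma|}{\sqrt{1-\tau'}}+\tau\sqrt{\frac{\delta_l}{\eta\tau'}}\right)
  \le\frac{2(\tau-\tau')^2}{\tau\tau'(1-\tau')}+\frac{2\tau\delta_l}\eta .
\]
The first term equals $2\Psi(\psi,1/\tau')$, which is at most $8\sinh^2h\le\eps/2$ by Lemma~\ref{lem:radial}(a). The second term is at most $\eps/2$.

\paragraph{Size of the family}
Only levels $l$ with $\delta_l<p/4$ occur. Over all $n$ facets, such a level contributes at most $C_p\delta_l^{-(p-1)/2}$ vectors $s$. Since $p\ge2$, the total is at most
\[
  1+C_p(\eps\eta)^{-(p-1)/2}\sum_{l\ge0}e^{-2(p-1)lh}\le C_p\,\eps^{-p/2}\eta^{-(p-1)/2}.
\]
This proves part (ii).\qed

\section{Proof of Theorems~\ref{thm:adapted}(ii) and~\ref{thm:multi}(iii)}\label{app:balls}

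\paragraph{The example}
Let $p\ge1$ and $\eta\in(0,1)$. Let $o_0,\dots,o_p\in\R^p$ be the vertices of a regular simplex with center $0$ and circumradius $\sqrt{1-\eta}$. Its inradius is $\sqrt{1-\eta}/p$. By Appendix~\ref{app:realize}, there is a problem with
\[
  q_i(X,Y)=\|X-o_i\|^2+Y^2,\qquad (X,Y)\in\R^p\times\R .
\]
Its analytic center is the origin, and all slacks equal $\eta$. For a probability vector $s$, write $\sum_is_io_i=-\sqrt\eta\,\xi_s$. The set $\{\sum_is_iq_i\le1\}$ is then the ball with center $(-\sqrt\eta\,\xi_s,0)$ and radius $\sqrt{\eta(1+\|\xi_s\|^2)}$. The maximum of $\ell_\xi\doteq\xi^\top X+Y$ over this ball is
\begin{equation}\label{eq:hyperbolic}
  \sqrt\eta\Big(\sqrt{1+\|\xi\|^2}\sqrt{1+\|\xi_s\|^2}-\xi^\top\xi_s\Big)=\sqrt\eta\,\cosh\operatorname{dist}(\xi,\xi_s),
\end{equation}
where $\operatorname{dist}$ is the distance in the hyperboloid model of $p$-dimensional hyperbolic space.

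If $\|\xi\|\le V\doteq\sqrt{1-\eta}/(p\sqrt\eta)$, then $\xi=\xi_s$ for some probability vector $s$, and so $\max_{\F}\ell_\xi\le\sqrt\eta$. Equality holds because $(0,\sqrt\eta)\in\F$. By \eqref{eq:hyperbolic}, an $\eps$-tight family of $m$ bounds \eqref{eq:gp} therefore yields a cover of $\{\|\xi\|\le V\}$ by $m$ hyperbolic balls of radius $r\doteq\arcosh(1+\eps)$.

\paragraph{One noise constraint}
For $p=1$, the covered set is a segment of hyperbolic length $2\arsinh V=2\arcosh(1/\sqrt\eta)$. Hence $mr\ge\log(1/\sqrt\eta)$, which proves Theorem~\ref{thm:adapted}(ii).

\paragraph{Several noise constraints}
The hyperbolic volume element is $\mathrm d\xi/\sqrt{1+\|\xi\|^2}$. Every ball of radius $r$ has the same volume as $\{\|\xi\|\le\sinh r\}$, and $\sinh^2r=2\eps+\eps^2\le3\eps$. For $\eta\le1/2$, we have $V\ge1/(p\sqrt{2\eta})\ge1/p$. Comparing volumes gives
\[
  m\ge\frac{V^p}{\sqrt{1+V^2}\,(3\eps)^{p/2}}\ge c_p\,\eps^{-p/2}\eta^{-(p-1)/2}.
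\]
Thus the count in Theorem~\ref{thm:multi}(ii) is necessary.

For the count in Theorem~\ref{thm:multi}(i), take $\eta=1/2$. The same computation for balls of radius $\kappa\le2$ gives $\max_{\F_\kappa}\ell_\xi=\sqrt{\kappa^2-1/2}$ whenever $\|\xi\|\le1/(3p)$. By \eqref{eq:hyperbolic}, property \eqref{eq:sandwich} then requires a cover of $\{\|\xi\|\le1/(3p)\}$ by $m$ balls of radius $r$, where $\sinh^2r=2(\kappa^2-1)\le6(\kappa-1)$. Comparing volumes again gives $m\ge c_p(\kappa-1)^{-p/2}$.\qed

\end{document}
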